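# Abs-Normal NLPs and MPCCs: Strong Constraint Qualifications by a Dimension Count

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hegerhorst-Schultchen, Kirches and Steinbach proved that an abs-normal NLP and its counterpart MPCC have equivalent constraint qualifications of linear independence and Mangasarian–Fromovitz type, and equivalent optimality conditions of first and second order. We give a simpler proof. The two Jacobians have isomorphic kernels, and the larger one has as many extra rows as extra columns. By the rank–nullity theorem, they have the same rank deficiency. This settles both pairs of constraint qualifications without block elimination. The same count handles absolute value slacks, and the same isomorphism shows that the reduced Hessians are equal, with no regularity or strict complementarity assumption.

## 1 Introduction

An absolute value $|z|$ in an optimization problem can be kept as a nonsmooth term, or it can be replaced by $u+v$, where $z=u-v$ and $0\le u\perp v\ge0$. The first choice leads to nonlinear programs (NLPs) in abs-normal form, the second to mathematical programs with complementarity constraints (MPCCs). Each class has its own regularity and optimality conditions, and this article is about translating between them.

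We consider the minimization of a smooth function $f(x)$, $x\in\mathbb R^n$, subject to $g(x)=0\in\mathbb R^{m_1}$ and $h(x)\ge0\in\mathbb R^{m_2}$, where

$$
g(x)=c_{\mathcal E}(x,|z|),\qquad h(x)=c_{\mathcal I}(x,|z|),\qquad z=c_{\mathcal Z}(x,|z|)\in\mathbb R^s .
$$

The functions $f,c_{\mathcal E},c_{\mathcal I},c_{\mathcal Z}$ are $C^1$ on open domains, and $C^2$ in statements that involve Hessians. The matrix $\partial_2c_{\mathcal Z}$ is strictly lower triangular. Throughout, $(x^*,z^*)$ is a fixed feasible point. Derivatives of the constraint functions are taken at $(x^*,|z^*|)$, and we abbreviate

$$
c'[d,b]:=\partial_1c\,d+\partial_2c\,b .
$$

**Definition 1.1 (Signature and Active Sets).** We set $\sigma:=\operatorname{sign}(z^*)\in\{-1,0,1\}^s$ and $\Sigma:=\operatorname{diag}(\sigma)$. The active switching set is $\alpha:=\{i:\sigma_i=0\}$, and the active inequality set is $\mathcal A:=\{i\in\mathcal I:c_i(x^*,|z^*|)=0\}$.

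The matrix $I-\partial_2c_{\mathcal Z}\Sigma$ is unit lower triangular, so $Z:=(I-\partial_2c_{\mathcal Z}\Sigma)^{-1}\partial_1c_{\mathcal Z}$ exists. It solves the linearized switching equation:

$$
\delta z=c_{\mathcal Z}'[d,\Sigma\,\delta z]\iff \delta z=Zd. \tag{1.1}
$$

### Literature

The abs-normal form is due to Griewank [2]. Griewank and Walther [3] introduced the linear independence kink qualification, and Hegerhorst-Schultchen and Steinbach [6] derived optimality conditions for constrained problems. For MPCCs we use the concepts of Luo, Pang and Ralph [9] and of Scheel and Scholtes [11]. Mehlitz [10] treats the linear independence theory for general disjunctive programs.

The equivalences proved here are those of Hegerhorst-Schultchen, Kirches and Steinbach [5], who built on their work [4]. Their proof is the simplest earlier one known to us. It transforms one Jacobian into the other through a chain of six rank conditions on block matrices. For the Mangasarian–Fromovitz case it uses this chain again and adds a separate transformation of directions. The reduced Hessians are compared by a further block computation. More recently, Baumgärtner, Bethke, Shyshkanova and Walther [1] expressed the linear independence kink qualification as a transversality condition in order to prove that it is generic.

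### Contributions

We prove the full equivalence result of [5], which has four parts.

1. LIKQ is equivalent to MPCC-LICQ, and IDKQ is equivalent to MPCC-MFCQ (Theorem 4.2).
2. Absolute value slacks preserve the first pair of conditions but not the second (Theorem 4.4).
3. Kink stationarity is equivalent to S-stationarity (Theorem 5.3).
4. One reduced Hessian is positive (semi-)definite exactly when the other is (Theorem 5.5).

The simplification is that the transformation of directions, together with a count of rows and columns, makes all the block computations unnecessary. The transformation itself is not new. It occurs in the proof of [5, Theorem 4.2] and in the nullspace formula stated in [5, Section 5.2], and a related description of tangent spaces is [1, Lemma 10]. We derive it from the definitions in Lemma 4.1. Part 3 is a short comparison of multipliers, for which we follow [5].

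The optimality conditions themselves are obtained in [5] from theorems of [6, 9, 11], by way of a critical cone lemma and the slack problem. Parts 1–4 do not depend on them. For completeness we prove them in Theorem 5.6, using the classical device of taking the active constraints as coordinates (see [7], and [8] for MPCCs). The whole article uses only elementary linear algebra and calculus.

### Structure

Sections 2 and 3 contain the definitions for the two problem classes. Section 4 treats the constraint qualifications and Section 5 the optimality conditions. Section 6 concludes.

## 2 Abs-Normal NLPs

### 2.1 General Abs-Normal NLPs

With $z$ as an explicit variable, our problem is

$$
\min_{x,z}\ f(x)\quad\text{s.t.}\quad c_{\mathcal E}(x,|z|)=0,\quad c_{\mathcal I}(x,|z|)\ge0,\quad c_{\mathcal Z}(x,|z|)-z=0. \tag{I-NLP}
$$

**Definition 2.1 (Jacobians).** For $d\in\mathbb R^n$ let

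$$
J_{\mathcal S}\,d:=c_{\mathcal S}'[d,\Sigma Zd]\quad(\mathcal S=\mathcal E,\mathcal I,\mathcal A),\qquad J_\alpha d:=(Zd)_\alpha .
$$

The matrix $J_{\rm abs}$ has the row blocks $J_{\mathcal E},J_{\mathcal A},J_\alpha$. Omitting $J_{\mathcal A}$ gives $J^=_{\rm abs}$.

**Definition 2.2 (Kink Qualifications, see [5]).** The *linear independence kink qualification* (LIKQ) holds if $J_{\rm abs}$ has full row rank. The *interior direction kink qualification* (IDKQ) holds if $J^=_{\rm abs}$ has full row rank and $J_{\mathcal A}d>0$ for some $d\in\ker J^=_{\rm abs}$.

LIKQ implies IDKQ, since it allows us to solve $J^=_{\rm abs}d=0$, $J_{\mathcal A}d=(1,\dots,1)^T$. Without inequalities, the two conditions coincide.

**Example 2.3 (IDKQ without LIKQ).** Take $x\in\mathbb R^2$, the switching equation $z=x_1$, and the inequalities $x_2-|z|\ge0$ and $x_2+|z|\ge0$. At the origin, $J_\alpha=(1,0)$ and both rows of $J_{\mathcal A}$ equal $(0,1)$. Thus LIKQ fails, while IDKQ holds with $d=(0,1)^T$.

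### 2.2 Abs-Normal NLPs with Inequality Slacks

The slack formulation of [6], an idea attributed to Griewank in [5], is

$$
\begin{aligned}
\min_{x,w,z,z^w}\ f(x)\quad\text{s.t.}\quad &c_{\mathcal E}(x,|z|)=0, &&c_{\mathcal I}(x,|z|)-|z^w|=0,\\
&c_{\mathcal Z}(x,|z|)-z=0, &&w-z^w=0 .
\end{aligned}\tag{E-NLP}
$$

This is an instance of (I-NLP) with variables $(x,w)$, switching variables $(z,z^w)$ and no inequalities. A *lift* of $(x^*,z^*)$ is obtained by choosing any $w=z^w$ with $|w|=c_{\mathcal I}(x^*,|z^*|)$.

Fix a lift and put $\Sigma^w:=\operatorname{diag}(\operatorname{sign}w)$. Then $w_i=0$ exactly for $i\in\mathcal A$, and the roles of $\Sigma$ and $Z$ are taken by $\operatorname{diag}(\Sigma,\Sigma^w)$ and $\operatorname{diag}(Z,I)$. Definition 2.1 therefore gives the Jacobian

$$
J_{\text{e-abs}}(d,\delta w)=\bigl(J_{\mathcal E}d,\ \ J_{\mathcal I}d-\Sigma^w\delta w,\ \ J_\alpha d,\ \ \delta w_{\mathcal A}\bigr). \tag{2.1}
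$$

## 3 Counterpart MPCCs

The counterpart of (I-NLP) has the variables $y=(x,u,v)\in\mathbb R^{n+2s}$:

$$
\begin{aligned}
\min_{y}\ f(x)\quad\text{s.t.}\quad &c_{\mathcal E}(x,u+v)=0,\qquad c_{\mathcal I}(x,u+v)\ge0,\\
&c_{\mathcal Z}(x,u+v)-(u-v)=0,\qquad 0\le u\perp v\ge0 .
\end{aligned}\tag{I-MPCC}
$$

The counterpart of (E-NLP) is called (E-MPCC). The map $(x,z)\mapsto(x,\max(z,0),\max(-z,0))$ is a homeomorphism of the feasible sets, with inverse $y\mapsto(x,u-v)$. It preserves the objective, and hence local and strict local minimizers. Let $y^*$ be the image of $(x^*,z^*)$. Then $u_i^*=0$ exactly if $\sigma_i\le0$, and $v_i^*=0$ exactly if $\sigma_i\ge0$.

**Definition 3.1 (Jacobian of the Tightened NLP).** For $\delta y=(d,\delta u,\delta v)$ let

$$
J_{\rm mpcc}\,\delta y:=
\begin{pmatrix}
c_{\mathcal E}'[d,\delta u+\delta v]\\
c_{\mathcal A}'[d,\delta u+\delta v]\\
c_{\mathcal Z}'[d,\delta u+\delta v]-(\delta u-\delta v)\\
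(\delta u_i)_{\sigma_i\le0}\\
(\delta v_i)_{\sigma_i\ge0}
\end{pmatrix}.
$$

The third block consists of the $s$ *switching rows*, and the last two blocks consist of the $s+|\alpha|$ *bound rows*. We call the second block $A_{\rm mpcc}$. Omitting it gives $J^=_{\rm mpcc}$.

**Definition 3.2 (MPCC Constraint Qualifications, see [11]).** *MPCC-LICQ* holds at $y^*$ if $J_{\rm mpcc}$ has full row rank. *MPCC-MFCQ* holds at $y^*$ if $J^=_{\rm mpcc}$ has full row rank and $A_{\rm mpcc}\,\delta y>0$ for some $\delta y\in\ker J^=_{\rm mpcc}$.

## 4 Kink Qualifications and MPCC Constraint Qualifications

By the rank–nullity theorem, every matrix $M$ satisfies

$$
\operatorname{corank}M:=\#\text{rows}-\operatorname{rank}M=\dim\ker M+\#\text{rows}-\#\text{columns}. \tag{4.1}
$$

Full row rank means corank zero. So it is enough to compare kernels and sizes.

### 4.1 Relations of General Abs-Normal NLP and MPCC

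Define an injective linear map $T\colon d\mapsto(d,\delta u,\delta v)$ by

$$
\delta u-\delta v=Zd,\qquad \delta u+\delta v=\Sigma Zd. \tag{4.2}
$$

**Lemma 4.1 (Kernels).** We have

$$
\ker J_{\rm mpcc}=T(\ker J_{\rm abs}),\qquad \ker J^=_{\rm mpcc}=T(\ker J^=_{\rm abs}),\qquad A_{\rm mpcc}T=J_{\mathcal A}.
$$

*Proof.* Given $\delta y=(d,\delta u,\delta v)$, put $\delta z:=\delta u-\delta v$. The bound rows require $\delta v_i=0$ if $\sigma_i=1$, $\delta u_i=0$ if $\sigma_i=-1$, and both if $\sigma_i=0$. In other words,

$$
\delta u+\delta v=\Sigma\,\delta z\quad\text{and}\quad\delta z_\alpha=0 .
$$

Under this condition, the switching rows vanish exactly if $\delta z=Zd$, by (1.1). Hence the bound and switching rows all vanish if and only if $\delta y=Td$ and $J_\alpha d=0$. For every $d$, the remaining two blocks of $J_{\rm mpcc}Td$ are $J_{\mathcal E}d$ and $J_{\mathcal A}d$, by Definition 2.1. ∎

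**Theorem 4.2 (LIKQ ⟺ MPCC-LICQ and IDKQ ⟺ MPCC-MFCQ).** LIKQ holds for (I-NLP) at $(x^*,z^*)$ if and only if MPCC-LICQ holds for (I-MPCC) at $y^*$. The same is true of IDKQ and MPCC-MFCQ.

*Proof.* The matrix $J_{\rm mpcc}$ has $2s$ more rows and $2s$ more columns than $J_{\rm abs}$. Their kernels have the same dimension by Lemma 4.1, so their coranks agree by (4.1). This proves the first claim.

The same count applies to $J^=_{\rm mpcc}$ and $J^=_{\rm abs}$. Moreover, Lemma 4.1 gives

$$
A_{\rm mpcc}(\ker J^=_{\rm mpcc})=J_{\mathcal A}(\ker J^=_{\rm abs}),
$$

so both conditions ask for a positive vector in the same subspace. ∎

**Remark 4.3.** In [5], the conditions of Definition 3.2 are stated after deleting the bound rows and the columns of the variables that these rows fix. This deletes equally many rows and columns, and kernel vectors lose only zero entries. By (4.1), the conditions are unchanged.

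### 4.2 Relations of Abs-Normal NLP and MPCC with Inequality Slacks

**Theorem 4.4 (Slacks).** At every lift, each of the following is equivalent to LIKQ for (I-NLP), and hence to MPCC-LICQ for (I-MPCC):

- LIKQ for (E-NLP);
- IDKQ for (E-NLP);
- MPCC-LICQ for (E-MPCC);
- MPCC-MFCQ for (E-MPCC).

These conditions imply IDKQ for (I-NLP) and MPCC-MFCQ for (I-MPCC). The reverse implications fail in general.

*Proof.* The four listed conditions are equivalent by Theorem 4.2, applied to (E-NLP), which has no inequalities. Reading (2.1) separately for $i\in\mathcal A$ and $i\notin\mathcal A$ shows that

$$
\ker J_{\text{e-abs}}=\{(d,\Sigma^wJ_{\mathcal I}d):d\in\ker J_{\rm abs}\}.
$$

The matrix $J_{\text{e-abs}}$ has $m_2$ more rows and $m_2$ more columns than $J_{\rm abs}$, so the coranks agree by (4.1). Finally, LIKQ implies IDKQ, and Example 2.3 refutes the converse. Theorem 4.2 transfers both facts to (I-MPCC). ∎

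## 5 Optimality Conditions

Given $\lambda=(\lambda_{\mathcal E},\lambda_{\mathcal I},\lambda_{\mathcal Z})$ and $\mu=(\mu_u,\mu_v)$, set

$$
\ell(x,a):=f(x)+\lambda_{\mathcal E}^Tc_{\mathcal E}(x,a)-\lambda_{\mathcal I}^Tc_{\mathcal I}(x,a)+\lambda_{\mathcal Z}^Tc_{\mathcal Z}(x,a).
$$

The MPCC-Lagrangian is then

$$
\mathcal L_\perp(y)=\ell(x,u+v)-\lambda_{\mathcal Z}^T(u-v)-\mu_u^Tu-\mu_v^Tv. \tag{5.1}
$$

Derivatives of $\ell$ are taken at $(x^*,|z^*|)$, and we write $r:=(\partial_2\ell)^T$. We call $\lambda$ *admissible* if $\lambda_{\mathcal I}\ge0$ and $\lambda_i=0$ for $i\in\mathcal I\setminus\mathcal A$.

### 5.1 First Order Optimality Conditions

**Definition 5.1 (Kink Stationarity, see [5, 6]).** The point $(x^*,z^*)$ is *kink stationary* if an admissible $\lambda$ satisfies

$$
\partial_1\ell=0,\qquad r_i=\sigma_i(\lambda_{\mathcal Z})_i\ \ (i\notin\alpha),\qquad r_i\ge|(\lambda_{\mathcal Z})_i|\ \ (i\in\alpha).
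$$

We call $\lambda$ *strict* if $\lambda_{\mathcal A}>0$ (strict complementarity) and the last inequalities are strict (strict normal growth).

**Definition 5.2 (S-Stationarity, see [9, 11]).** The point $y^*$ is *S-stationary* if an admissible $\lambda$ and some $\mu$ satisfy $\mathcal L_\perp'(y^*)=0$ and

$$
(\mu_u)_i=0\ \ (\sigma_i=1),\qquad(\mu_v)_i=0\ \ (\sigma_i=-1),\qquad(\mu_u)_i,(\mu_v)_i\ge0\ \ (i\in\alpha).
$$

We call $(\lambda,\mu)$ *strict* if $\lambda_{\mathcal A}>0$ and the last inequalities are strict (MPCC-strict complementarity).

**Theorem 5.3 (Kink Stationarity ⟺ S-Stationarity).** The point $(x^*,z^*)$ is kink stationary with multiplier $\lambda$ if and only if $y^*$ is S-stationary with multiplier $(\lambda,\mu)$ for some $\mu$. This $\mu$ is determined by $\lambda$, and $\lambda$ is strict if and only if $(\lambda,\mu)$ is strict.

*Proof.* By (5.1), the equation $\mathcal L_\perp'(y^*)=0$ means

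$$
\partial_1\ell=0,\qquad\mu_u=r-\lambda_{\mathcal Z},\qquad\mu_v=r+\lambda_{\mathcal Z}.
$$

For $i\notin\alpha$, the condition on $\mu$ thus becomes $r_i=\sigma_i(\lambda_{\mathcal Z})_i$. For $i\in\alpha$, both the weak and the strict inequalities correspond because $\min\{(\mu_u)_i,(\mu_v)_i\}=r_i-|(\lambda_{\mathcal Z})_i|$. ∎

### 5.2 Second Order Conditions

**Definition 5.4 (Reduced Hessians).** Let the columns of $U$ and $N$ be bases of $\ker J_{\rm abs}$ and $\ker J_{\rm mpcc}$, respectively. We set

$$
R_{\rm abs}:=\begin{bmatrix}U\\ \Sigma ZU\end{bmatrix}^T\ell''\begin{bmatrix}U\\ \Sigma ZU\end{bmatrix},\qquad R_{\rm mpcc}:=N^T\mathcal L_\perp''(y^*)\,N .
$$

These are the matrices $U_{\rm abs}^TH_{\rm abs}U_{\rm abs}$ and $U_{\rm mpcc}^TH_{\rm mpcc}U_{\rm mpcc}$ of [5]. The abs-normal Lagrangian there differs from $\ell$ by a linear term, and the zero rows $i\in\alpha$ of $\Sigma ZU$ are left out along with the matching rows and columns of $\ell''$. Neither change affects $R_{\rm abs}$.

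**Theorem 5.5 (Equality of Reduced Hessians).** At every feasible point and for all $\lambda,\mu$, one may take $N=TU$, and then $R_{\rm mpcc}=R_{\rm abs}$. Hence, for any choice of bases, $R_{\rm mpcc}$ is positive (semi-)definite if and only if $R_{\rm abs}$ is.

*Proof.* By Lemma 4.1, the columns of $TU$ are a basis of $\ker J_{\rm mpcc}$. Let $S(x,u,v):=(x,u+v)$. Then $\mathcal L_\perp''(y^*)=S^T\ell''S$ by (5.1), and $STd=(d,\Sigma Zd)$ by (4.2). This gives the equality. Other bases give congruent matrices. ∎

This completes the proof of the four equivalences. The last theorem covers the necessary and sufficient conditions of [5, Section 5] for both problem classes.

**Theorem 5.6 (Necessary and Sufficient Conditions).** Assume LIKQ at $(x^*,z^*)$.

(a) If $(x^*,z^*)$ is a local minimizer of (I-NLP), then it is kink stationary with a unique multiplier. For $C^2$ data, $R_{\rm abs}$ is positive semidefinite.

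(b) If $(x^*,z^*)$ is kink stationary with a strict multiplier and $R_{\rm abs}$ is positive definite, then it is a strict local minimizer.

The same statements hold for (I-MPCC) at $y^*$, with MPCC-LICQ, S-stationarity and $R_{\rm mpcc}$.

*Proof.* By the homeomorphism of Section 3 and Theorems 4.2, 5.3 and 5.5, it suffices to treat (I-MPCC).

*Coordinates.* Collect the active constraints in

$$
G(y):=\bigl(-c_{\mathcal E},\ c_{\mathcal A},\ u-v-c_{\mathcal Z},\ (u_i)_{\sigma_i\le0},\ (v_i)_{\sigma_i\ge0}\bigr),
$$

with the functions $c$ evaluated at $(x,u+v)$. Then $G(y^*)=0$, and $G'(y^*)$ equals $J_{\rm mpcc}$ up to the signs of rows. Let $N^+$ be a left inverse of $N$. The Jacobian at $y^*$ of

$$
y\mapsto(p,q):=\bigl(G(y),\,N^+(y-y^*)\bigr)
$$

is injective, and it is square by MPCC-LICQ. By the inverse function theorem, this map has an inverse $Y(p,q)$ on a small ball around $0$. The inverse is as smooth as the data, and $\partial_qY(0)=N$. Let $\varphi(p,q)$ be the objective value at $Y(p,q)$.

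Let $\mathcal P$ index the components $c_{\mathcal A}$ and $u_i,v_i$ $(i\in\alpha)$ of $G$. Near $y^*$, the inactive inequalities and the positive components of $u^*,v^*$ stay positive. So, on a small enough ball, $Y(p,q)$ is feasible if and only if

$$
p_j\ge0\ \ (j\in\mathcal P),\qquad p_j=0\ \ (j\notin\mathcal P),\qquad p_{u_i}p_{v_i}=0\ \ (i\in\alpha). \tag{5.2}
$$

Let $\pi$ collect the entries of $(\lambda,\mu)$ that belong to $G$. Definition 5.2 requires all other entries to vanish, and then $\mathcal L_\perp(Y(p,q))=\varphi(p,q)-\pi^Tp$. Thus S-stationarity means

$$
\partial_q\varphi(0)=0,\qquad \pi^T=\partial_p\varphi(0),\qquad \pi_j\ge0\ \ (j\in\mathcal P), \tag{5.3}
$$

and strictness means $\pi_j>0$ for $j\in\mathcal P$. In particular, the multiplier is unique. At an S-stationary point we have $\mathcal L_\perp'(y^*)=0$, so for $C^2$ data, differentiating $\varphi(0,q)=\mathcal L_\perp(Y(0,q))$ twice gives

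$$
\partial_{qq}\varphi(0)=R_{\rm mpcc}. \tag{5.4}
$$

*(a)* By (5.2), the points $Y(0,q)$ and $Y(\tau e_j,0)$ are feasible for small $q$, small $\tau\ge0$ and $j\in\mathcal P$. Minimality gives $\partial_q\varphi(0)=0$ and $\partial_{p_j}\varphi(0)\ge0$ for $j\in\mathcal P$, so (5.3) holds with $\pi^T:=\partial_p\varphi(0)$. For $C^2$ data, minimality in $q$ also makes the matrix (5.4) positive semidefinite.

*(b)* By (5.3) and (5.4), we have $\varphi(0,q)>\varphi(0,0)$ for small $q\ne0$. By strictness and continuity, $\partial_{p_j}\varphi>0$ near $0$ for all $j\in\mathcal P$. The mean value theorem therefore gives $\varphi(p,q)>\varphi(0,q)$ for all small $(p,q)$ that satisfy (5.2) with $p\ne0$. Together, the two inequalities show that $y^*$ is a strict local minimizer. ∎

Since (E-NLP) is an instance of (I-NLP), the results of this section also apply to (E-NLP) and (E-MPCC).

## 6 Conclusions and Outlook

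Passing to the counterpart MPCC, or introducing absolute value slacks, adds equally many rows and columns to the Jacobian and preserves its kernel up to an explicit isomorphism. This accounts for the relations between the strong constraint qualifications found in [5].

The argument gives slightly more than the original statements. The coranks agree even when LIKQ fails. The reduced Hessians agree without the hypotheses of stationarity, LIKQ, strict complementarity and strict normal growth made in [5]. Both facts may be of use in the study of degenerate points.
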